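# Memory curves of linear recurrent networks: How many Krylov columns are enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonalized subspace methods OSM and OSM+ of Ballarin, Grigoryeva and Ortega compute the memory curve of a linear recurrent network from the first $m$ columns of its Krylov matrix. Their rate of convergence in $m$ was left open. We study it in exact arithmetic, for controllable networks with $N$ neurons, scalar white noise input, and spectral radius at most a fixed $\rho\in(0,1)$. Convergence is governed by one spectral quantity $m_\star$. The error vanishes uniformly over the computed lags when $m-m_\star\gg N^{1/3}$. When $m>N$ and $m_\star-m\gg\sqrt N$, both methods report almost perfect memory at the last lag, where the true capacity is at most $N/m$. As $N\to\infty$, the number of columns from which on a fixed accuracy $\varepsilon\in(0,1)$ is guaranteed for all these networks is
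$$\gamma N-\sqrt{\gamma(\gamma^2-1)N\log\tfrac1{1-\varepsilon}}+o(\sqrt N),\qquad \gamma=\frac{1+\rho}{1-\rho}.$$

## 1 Introduction

The memory curve of a recurrent network records how well each past input can be recovered from the present state by a linear readout. It was introduced by Jaeger [9]. For a linear network driven by white noise, its sum is the rank of the Kalman controllability matrix [7], which is generically the number $N$ of neurons.

Ballarin, Grigoryeva and Ortega [2] explained why numerical evaluations often miss this value. They proposed to read the memory curve from the projection onto the row space of a Krylov matrix with $m$ columns. This is the ***orthogonalized subspace method*** (OSM), and its average over input masks is OSM+. They choose $m$ so that the first discarded column is below machine precision. In their Section 4 they ask for a rate of convergence in $m$, both at a fixed lag and at growing lags. Agreement with the theoretical total does not answer this question, because the output sums to $N$ for every $m\ge N$.

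Later work on linear memory treats, for example, noise and regularization [8] and the exact capacity of low-rank networks [10]. We know of no convergence theorem for OSM. The closest results belong to two other strands of the literature.

The first is function theory on the circle. The impulse responses of a linear system span the model space of a finite Blaschke product, a standard fact in system identification [13]. Truncations of that space lead to orthogonal polynomials [15]. Pták [14] showed that, among $N\times N$ contractions with a given bound on the spectral radius, the norm of the $N$th power is maximized by a matrix with a single repeated eigenvalue.

The second strand analyzes that particular spectrum. If all eigenvalues equal $\rho$, the normalized determinant of the truncated Gramian is the distribution function of the largest particle in a Meixner ensemble. Johansson [11] found its edge $N(1+\rho)/(1-\rho)$ and its large deviations, and Baik et al. [1] found its cubic lower tail. The corresponding Blaschke coefficients are studied in [3]. For this one spectrum, our threshold and exponential rate agree with those results, and our limit at the last lag corresponds to the increment of the cubic tail. What we add is a treatment of general spectra, a description of the error at all lags, and a proof that no other spectrum is asymptotically worse.

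The paper makes two contributions. Both concern controllable networks with scalar white noise input and spectral radius at most $\rho<1$, in exact arithmetic. First, we attach to every such network a ***delay horizon*** $m_\star$ and prove explicit bounds on both sides of it. Above the horizon the methods converge quickly. Below it they produce ***phantom memory***, that is, values close to one at the end of the computed curve. This can happen when the truncation rule of [2] is satisfied. Second, for fixed $\rho$ and $N\to\infty$, we determine the worst-case error in the transition window and its exponential rate beyond the window. The main step is a limit theorem for the whole error curve when the limiting delay profile has one nondegenerate peak.

Section 2 derives exact formulas for the true and the truncated curves. Section 3 proves the bounds around the horizon, and Section 4 proves the sharp asymptotics. Sections 5 and 6 discuss the results and conclude. One construction is deferred to Appendix A.

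### 1.1 Notation

We write $\rho(A)$ for the spectral radius of $A$ and $x_+=\max\{x,0\}$. Throughout, $\rho\in(0,1)$ is fixed and
$$\gamma=\frac{1+\rho}{1-\rho},\qquad \kappa_\rho=\frac{\gamma(\gamma^2-1)}2 .$$

The unit circle $z=e^{it}$ carries the measure $d\sigma=dt/2\pi$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\sigma)$. We identify $h$ with its Fourier coefficients $(h_k)$, and $H^2$ is the subspace where $h_k=0$ for $k<0$. The projection $\Pi_{\ge m}$ keeps the coefficients with $k\ge m$, and $\Pi_{>m}$, $\Pi_{<m}$ are defined likewise. Tails and Poisson kernels are denoted by
$$T_\tau(h)=\sum_{k>\tau}|h_k|^2,\qquad P_\lambda(t)=\frac{1-|\lambda|^2}{|e^{it}-\lambda|^2}.$$

## 2 Linear Memory Capacity and Its Truncation

Consider the state equation $\mathbf x_t=A\mathbf x_{t-1}+\mathbf Cz_t$ with scalar white noise input. By a ***network*** we always mean a pair $A\in\mathbb R^{N\times N}$, $\mathbf C\in\mathbb R^N$ with $\rho(A)\le\rho$ for which $\mathbf C,A\mathbf C,\dots,A^{N-1}\mathbf C$ are linearly independent. For $m>N$ put
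$$K_m=(\mathbf C\,|\,A\mathbf C\,|\cdots|\,A^{m-1}\mathbf C),\qquad G_m=K_mK_m^\top,\qquad G=\lim_{m\to\infty}G_m .$$
As shown in [2], the memory capacity at lag $\tau$ and its OSM approximation are
$$\mathrm{MC}_\tau=(A^\tau\mathbf C)^\top G^{-1}A^\tau\mathbf C,\qquad \mathrm{MC}^{(m)}_\tau=(A^\tau\mathbf C)^\top G_m^{-1}A^\tau\mathbf C .$$
The second is defined for $0\le\tau<m$. It is the diagonal of the orthogonal projection onto $(\ker K_m)^\perp$. We study the error
$$e_m=\max_{0\le\tau<m}\big|\mathrm{MC}^{(m)}_\tau-\mathrm{MC}_\tau\big| .$$

### 2.1 The Exact Memory Curve

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $A$, and let $p(z)=\det(zI-A)$ and $p^*(z)=\det(I-zA)$. Since $A$ is real,
$$B(z)=\frac{p(z)}{p^*(z)}=\prod_{j=1}^N\frac{z-\lambda_j}{1-\bar\lambda_jz}=\sum_{k\ge0}b_kz^k$$
is a Blaschke product, so $|B|=1$ on the circle. The next statement is the classical model space description in the language of memory.

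**Proposition 2.1 (Exact curve).** *For every network, $\mathrm{MC}_\tau=T_\tau(B)$. In particular, the curve is nonincreasing, sums to $N$, and satisfies $\mathrm{MC}_\tau\le N/(\tau+1)$.*

*Proof.* The map $K:H^2\to\mathbb C^N$, $Kf=f(A)\mathbf C$, is bounded and onto, and $KK^*=G$. Hence $(\mathrm{MC}_\tau)$ is the diagonal of $K^*G^{-1}K$, the rank $N$ projection onto $(\ker K)^\perp$.

By controllability, $f(A)\mathbf C=0$ exactly when $f$ vanishes at the zeros of $p$ with multiplicities. Thus $\ker K=BH^2$, which has the orthonormal basis $(z^jB)_{j\ge0}$. It follows that $1-\mathrm{MC}_\tau=\sum_{j\le\tau}b_{\tau-j}^2$. ∎

### 2.2 The Truncated Memory Curve

Let $\mathcal M=\{p^*q:\deg q\le m-1-N\}$. Let $F$ be the unit vector of $\mathcal M$ that has $F(0)>0$ and is orthogonal to $\mathcal M_0=\{h\in\mathcal M:h(0)=0\}$. Then
$$\langle h,F\rangle=h(0)/F(0)\qquad(h\in\mathcal M).\tag{2.1}$$
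So $F$ maximizes $|h(0)|$ on the unit sphere of $\mathcal M$. Reversing the order of the coefficients gives
$$F(0)^{-2}=\min\{\|f\|^2: f\text{ is a monic multiple of }p\text{ of degree }m-1\}.\tag{2.2}$$

The polynomial $F$ has no zero $\zeta$ in the open unit disc. Otherwise, replacing its factor $z-\zeta$ by $1-\bar\zeta z$ would give a unit vector of $\mathcal M$ with larger modulus at the origin. Expanding $F$ in terms of its zeros therefore yields
$$|F_i|\le\binom{m-1}{i}F(0).\tag{2.3}$$

Part (i) of the next result is a form of the Christoffel–Darboux identity [15].

**Proposition 2.2 (Truncated curve).** *Consider a network and $m>N$, and let $\delta_m=\mathrm{MC}^{(m)}_{m-1}$.*

**(i)** *For $0\le\tau<m$,*
$$\mathrm{MC}^{(m)}_\tau=T_\tau(BF)+T_{m-1-\tau}(F).\tag{2.4}$$
*In particular, $\delta_m=1-F(0)^2$ and $\mathrm{MC}^{(m)}_0-\mathrm{MC}_0=(\det A)^2\delta_m$.*

**(ii)** *The differences $\mathrm{MC}^{(m)}_\tau-\mathrm{MC}_\tau$, $0\le\tau<m$, are nonnegative and sum to $\sum_{\tau\ge m}\mathrm{MC}_\tau$.*

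**(iii)** *The last computed value controls the error: $\delta_m-N/m\le e_m\le\delta_m+\sqrt{\delta_m}$.*

*Proof.* (i) The kernel of $K_m$ is $\mathcal N_m=\{pq:\deg q\le m-1-N\}$, where $\mathcal N_N=\{0\}$. Let $Q_m(\tau)$ be the diagonal of the projection onto $\mathcal N_m$, extended by zero. Then $\mathrm{MC}^{(m)}_\tau=1-Q_m(\tau)$ for $0\le\tau<m$.

Both $h\mapsto Bh$ and $h\mapsto z^{m-1}h(1/z)$ are isometries of $\mathcal M$ onto $\mathcal N_m$. They map $\mathcal M_0$ onto $z\mathcal N_{m-1}$ and $\mathcal N_{m-1}$, respectively. Hence
$$Q_m(\tau)=Q_{m-1}(\tau-1)+|(BF)_\tau|^2,\qquad Q_m(\tau-1)=Q_{m-1}(\tau-1)+|F_{m-\tau}|^2 .$$
Subtracting and summing over the lags up to $\tau$ gives (2.4). The special cases follow because $F$ and $BF$ have degree at most $m-1$ and $b_0^2=(\det A)^2$.

(ii) We have $G_m\preceq G$, and both curves sum to $N$.

(iii) The lower bound follows from $\mathrm{MC}_{m-1}\le N/m$. For unit vectors $x,y$, the operator $xx^*-yy^*$ has rank at most two and eigenvalues $\pm\sqrt{1-|\langle x,y\rangle|^2}$. Since $\langle BF,B\rangle=F(0)$, this gives $T_\tau(BF)-T_\tau(B)\le\sqrt{\delta_m}$. Finally, $T_{m-1-\tau}(F)\le T_0(F)=\delta_m$. ∎

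Formula (2.4) does not involve $\mathbf C$, so the input mask neutrality of [2] holds at every truncation order. In exact arithmetic, OSM+ with controllable masks therefore returns the same curve as OSM. All results below apply to both methods.

## 3 The Truncation Threshold

The ***delay profile*** of a network is the group delay of the all-pass filter $B$, and the ***delay horizon*** is its maximum:
$$g(t)=\frac{d}{dt}\arg B(e^{it})=\sum_{j=1}^NP_{\lambda_j}(t)=N+2\sum_{k\ge1}\operatorname{tr}(A^k)\cos kt,\qquad m_\star=\max_tg(t).$$
Since $\int g\,d\sigma=N$ and $P_{\lambda_j}\le\gamma$, we have $N\le m_\star\le\gamma N$.

### 3.1 Convergence Above the Horizon

**Theorem 3.1 (Upper bounds).** *For every network and $m>N$, the following hold.*

**(i)** *If $R>1$ and $R\rho(A)<1$, then $e_m\le R^{-2m}\max_{|z|=R}|B(z)|^2$.*

**(ii)** *If $\Delta=m-m_\star>0$, then*
$$e_m\le\exp\Big(-\frac{\Delta}{2\gamma}\min\Big\{1,\sqrt{2\Delta/m_\star}\Big\}\Big).$$

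**(iii)** *At each fixed lag, $\limsup_{m\to\infty}(\mathrm{MC}^{(m)}_\tau-\mathrm{MC}_\tau)^{1/m}\le\rho(A)^2$. Equality holds at $\tau=0$ if $A$ is invertible.*

*Proof.* (i) Put $\mathbf y_k=G^{-1/2}A^k\mathbf C$ and $M=\sum_{k<m}\mathbf y_k\mathbf y_k^\top$. Then
$$\mathrm{MC}^{(m)}_\tau-\mathrm{MC}_\tau=\mathbf y_\tau^\top M^{-1/2}(I-M)M^{-1/2}\mathbf y_\tau\le\|I-M\|\,\mathrm{MC}^{(m)}_\tau\le\|I-M\| .$$
The matrix $I-M=\sum_{k\ge m}\mathbf y_k\mathbf y_k^\top$ has the same norm as $(\mathbf y_j^\top\mathbf y_k)_{j,k\ge m}$. By the proof of Proposition 2.1, the latter is
$$\Pi_{\ge m}(I-B\Pi_{\ge0}\bar B)\Pi_{\ge m}=HH^*,\qquad H=\Pi_{\ge m}B\Pi_{<0}.$$
The entries of $H$ are $b_{k-j}=R^{-k}(b_{k-j}R^{k-j})R^j$, with $k\ge m$ and $j<0$. The middle factor is the matrix of multiplication by $B(Rz)$. Hence $\|H\|\le R^{-m}\max_{|z|=R}|B|$.

(ii) Let $0<y\le1/(2\gamma)$, so that $e^y<1/\rho$. For $z=e^{y+it}$ and an eigenvalue $\lambda=re^{i\theta}$, a direct computation gives
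$$\tanh\log\Big|\frac{z-\lambda}{1-\bar\lambda z}\Big|=\frac{(1-r^2)\sinh y}{(1+r^2)\cosh y-2r\cos(t-\theta)}\le P_\lambda(t)\sinh y .$$
We have $\sinh y\le y+y^3/5\le1.05y$, and $\operatorname{artanh}x\le x+x^3/2$ for $0\le x\le0.525$. Since $\operatorname{artanh}$ is convex on $[0,1)$ and $P_\lambda\le\gamma$,
$$\log|B(z)|\le\frac{g(t)}\gamma\operatorname{artanh}(\gamma\sinh y)\le m_\star(y+\gamma^2y^3).$$
By (i), $\log e_m\le-2y\Delta+2m_\star\gamma^2y^3$. For $y=\frac1{2\gamma}\min\{1,\sqrt{2\Delta/m_\star}\}$, this is at most $-y\Delta$.

(iii) For the upper bound, let $R\uparrow1/\rho(A)$ in (i). By Proposition 2.2, the error at lag zero is at least $(\det A)^2\mathrm{MC}_{m-1}\ge(\det A)^2b_m^2$. The series of $B$ has radius of convergence $1/\rho(A)$, which gives equality. ∎

### 3.2 Phantom Memory Below the Horizon

We now bound (2.2) from below. We remove from the circle a short arc on which $g$ is large and integrate against the equilibrium measure of the remainder. This is the idea behind the Mhaskar–Saff functional [12].

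**Lemma 3.2.** *Let $N<m<m_\star$, $\Delta=m_\star-m$ and $V>\Delta$. Suppose that for some $t_0$,*
$$g(t_0+t)\ge m_\star-V(1-\cos t)\quad\text{whenever}\quad 1-\cos t\le2\Delta/V .\tag{3.1}$$
*Then $F(0)^2\le\big(1+\sqrt{\Delta/V}\big)e^{-\Delta^2/(2V)}$.*

*Proof.* Problem (2.2) is invariant under rotations of $z$, so take $t_0=0$. Put $v=\Delta/V$ and $\Gamma=\{e^{it}:\sin^2(t/2)\ge v\}$. The equilibrium measure of this arc is $\omega\,d\sigma$, where
$$\omega(t)=\frac{|\sin(t/2)|}{\sqrt{\sin^2(t/2)-v}}\ \text{ on }\Gamma,\qquad \omega=0\ \text{ elsewhere},$$
and its capacity is $\sqrt{1-v}$ (see [15]). Thus
$$U(z)=\int\log|z-e^{it}|\,\omega\,d\sigma-\tfrac12\log(1-v)$$
is continuous and nonnegative on $\mathbb C$, zero on $\Gamma$, and harmonic off $\Gamma$.

Under $\omega\,d\sigma$, with $t\in(0,2\pi)$, the variable $\cos(t/2)$ has the law of $\sqrt{1-v}\cos\phi$ for $\phi$ uniform on $(0,\pi)$. The mean of $\log(1-c\cos^2\phi)$ is $2\log\frac{1+\sqrt{1-c}}2$ for $0\le c\le1$. Therefore
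$$\int\cos t\;\omega\,d\sigma=-v,\qquad \int\omega\log\omega\,d\sigma=\log(1+\sqrt v)-\tfrac12\log(1-v).$$
The Fourier series $\log|1-e^{it}|=-\sum_{k\ge1}k^{-1}\cos kt$ then gives
$$2\int U\,d\sigma=-\log(1-v),\qquad 2\int U\cos t\,d\sigma=v .$$
On the circle, $U$ vanishes outside the set where (3.1) holds. The Poisson formula yields
$$2\sum_jU(\lambda_j)=2\int Ug\,d\sigma\ge(V-m_\star)\log(1-v)+Vv .$$

Let $f$ be a monic multiple of $p$ of degree $m-1$. We apply Jensen's inequality on $\Gamma$, and use $U\ge0$ at the zeros of $f/p$:
$$\begin{aligned}\log\|f\|^2&\ge\int\log|f|^2\,\omega\,d\sigma-\int\omega\log\omega\,d\sigma\\&\ge(m-\tfrac12)\log(1-v)+2\sum_jU(\lambda_j)-\log(1+\sqrt v)\\&\ge V\big[(1-v)\log(1-v)+v\big]-\log(1+\sqrt v).\end{aligned}$$
The bracket is at least $v^2/2$, and (2.2) completes the proof. ∎

**Theorem 3.3 (Phantom memory).** *Consider any network and any $m$ with $N<m<m_\star$. Put $\Delta=m_\star-m$ and $V=\frac{\gamma^2-1}2m_\star$.*

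**(i)** *We have $\Delta<V$ and*
$$\mathrm{MC}^{(m)}_{m-1}\ge1-\big(1+\sqrt{\Delta/V}\big)e^{-\Delta^2/(2V)},\qquad\text{whereas}\qquad \mathrm{MC}_{m-1}\le\frac Nm .$$

**(ii)** *For each $\epsilon>0$ there is $c=c(\epsilon,\rho)\in(0,1)$ such that $\Delta\ge\epsilon N$ implies $\mathrm{MC}^{(m)}_{m-1-j}\ge1-2e^{-cN}$ for all $0\le j\le cN$.*

*Proof.* (i) Let $t_0$ maximize $g$. Fix an eigenvalue $\lambda$ and put $d(t)=|e^{it}-\lambda|^2$. This is a trigonometric polynomial of degree at most one, so
$$d(t_0+t)=d(t_0)+d'(t_0)\sin t+d''(t_0)(1-\cos t).$$
Moreover, $d''/d\le2\rho/(1-\rho)^2=(\gamma^2-1)/2$. The function $1/x$ lies above its tangent at $d(t_0)$, and hence
$$P_\lambda(t_0+t)\ge P_\lambda(t_0)+P_\lambda'(t_0)\sin t-\tfrac{\gamma^2-1}2P_\lambda(t_0)(1-\cos t).$$
Summing over the eigenvalues and using $g'(t_0)=0$ gives the inequality in (3.1) for every $t$. Integrating it gives $N\ge m_\star-V$, so $\Delta<V$. Now apply Lemma 3.2 and Propositions 2.1 and 2.2.

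(ii) Since $V\le\kappa_\rho N$, part (i) gives $F(0)^2\le2e^{-\epsilon^2N/(2\kappa_\rho)}$. By (2.3), (2.4) and $m\le\gamma N$,
$$1-\mathrm{MC}^{(m)}_{m-1-j}\le\sum_{i\le j}|F_i|^2\le F(0)^2\Big(\sum_{i\le cN}\binom mi\Big)^2\le F(0)^2\Big(\frac{e\gamma}c\Big)^{2cN}.$$
Choose $c$ with $c+2c\log(e\gamma/c)\le\epsilon^2/(2\kappa_\rho)$. ∎

**Example 3.4 (Small discarded columns do not imply accuracy).** Let $N=100$ and $m=500$. Take a diagonal $A$ with distinct entries in $[0.89,0.9]$, and a unit mask with no zero entry. Then $\|A^m\mathbf C\|<10^{-22}$, so the truncation rule of [2] is satisfied in double precision.

With $\rho=0.9$ we have $m_\star\ge1718$ and $V=180m_\star$. Hence $\Delta^2/(2V)>2.39$ and $\sqrt{\Delta/V}<0.075$. Theorem 3.3 gives
$$\mathrm{MC}^{(500)}_{499}>0.9,\qquad \mathrm{MC}_{499}\le0.2 .$$
The computed curve has mean $0.2$, so it also fails to be nonincreasing.

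**Example 3.5 (Leaky reservoirs).** Consider networks with $A_N=(1-\alpha)I+\alpha W_N$, where $\alpha\in(0,1]$ is fixed. Suppose that $\rho(W_N)\le\rho_0<1$ and that the eigenvalue distribution of $W_N$ converges to a rotation invariant law. This holds for scaled cyclic matrices and, by the circular law, for rescaled Gaussian matrices.

Since $P_\lambda(t)$ is harmonic in $\lambda$, the normalized profiles $g_N/N$ converge uniformly to $P_{1-\alpha}$. Thus $m_\star/N\to(2-\alpha)/\alpha$. Without leakage, that is, for $\alpha=1$, any $m\ge(1+\epsilon)N$ gives an exponentially small error. For $\alpha=0.1$, the horizon is asymptotic to $19N$.

## 4 Sharp Asymptotics

### 4.1 The Critical Window

The transition between the two regimes is described by the singular inner function
$$S_\ell(z)=\exp\Big(-\frac\ell2\,\frac{1+z}{1-z}\Big)=e^{-\ell/2}\sum_{k\ge0}L_k^{(-1)}(\ell)z^k,\qquad\ell\ge0,$$
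where the $L_k^{(-1)}$ are generalized Laguerre polynomials. It satisfies $|S_\ell|=1$ almost everywhere on the circle, and $T_0(S_\ell)=1-e^{-\ell}$.

**Theorem 4.1 (Error curve in the critical window).** *Consider a sequence of networks with $N\to\infty$ whose normalized profiles $g_N/N$ converge pointwise to $\bar g$. Suppose that $\bar g$ has a unique maximizer $t_\star$ on the circle and that $\kappa=-\bar g''(t_\star)>0$. Let $m=m(N)$ satisfy*
$$\frac{m_\star-m}{\sqrt{\kappa N}}\longrightarrow s\in\mathbb R,$$
*and put $\ell=s_+^2/2$. Then*
$$\max_{0\le\tau<m}\big|\mathrm{MC}^{(m)}_\tau-\mathrm{MC}_\tau-T_{m-1-\tau}(S_\ell)\big|\longrightarrow0 .$$
*In particular, $e_m\to1-e^{-s_+^2/2}$.*

*Proof.* The $k$th Fourier coefficient of $g_N/N$ has modulus at most $\rho^{|k|}$. Hence $\bar g$ is real analytic, and the convergence is uniform together with all derivatives.

The profiles are even, so $t_\star\in\{0,\pi\}$. Replacing $A$ by $-A$ shifts the profile by $\pi$ and changes neither memory curve, so assume $t_\star=0$. For large $N$, the function $g_N$ is strictly concave near $0$ and $g_N'(0)=0$, which implies $m_\star=g_N(0)$. Also $\bar g(0)>1$, so $m>N$ for large $N$.

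*Step 1: $\limsup F(0)\le e^{-\ell/2}$.* This is trivial if $s\le0$. If $s>0$, fix $\kappa'>\kappa$ and put $V=\kappa'N$. Then $\Delta/V\to0$, and Taylor's formula shows that (3.1) holds with $t_0=0$ for large $N$. Lemma 3.2 gives $\limsup F(0)^2\le e^{-\ell\kappa/\kappa'}$. Let $\kappa'\downarrow\kappa$.

*Step 2: $\|F-S_\ell\|\to0$.* Fix $\ell'>\ell$. Lemma A.1 provides $\widetilde F\in\mathcal M$ with $\|\widetilde F-S_{\ell'}\|\to0$. In particular, $\widetilde F(0)\to e^{-\ell'/2}$. By (2.1) and Step 1,
$$\liminf\operatorname{Re}\langle\widetilde F,F\rangle\ge e^{-(\ell'-\ell)/2}.$$
Thus $\limsup\|F-S_{\ell'}\|^2\le2-2e^{-(\ell'-\ell)/2}$. The right side equals $\|S_{\ell'}-S_\ell\|^2$, and it tends to zero as $\ell'\downarrow\ell$.

*Step 3: $\max_k|b_k|\to0$.* The phase of the integrand in $b_k=\int Be^{-ikt}d\sigma$ has second derivative $g_N'$. The analytic function $\bar g'$ has finitely many zeros. Remove intervals of total length $\epsilon$ around them. On each remaining interval, $|g_N'|\ge c_\epsilon N$ for large $N$.

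Van der Corput's lemma [16] bounds $|\int e^{i\theta}dt|$ by an absolute constant times $(\min|\theta''|)^{-1/2}$ on any interval. Hence $|b_k|\le\epsilon+O_\epsilon(N^{-1/2})$, uniformly in $k$.

*Step 4: $\sup_\tau|T_\tau(BF)-T_\tau(B)|\to0$.* Choose a polynomial $S$ with $\|S-S_\ell\|_{L^4}\le\epsilon$, for example a Fejér mean of $S_\ell$. For $j\ge0$,
$$\|\Pi_{>\tau}(z^jB)-z^j\Pi_{>\tau}B\|\le\sqrt j\,\max_k|b_k| .$$
By Step 3, $\|\Pi_{>\tau}(SB)-S\,\Pi_{>\tau}B\|\to0$ uniformly in $\tau$.

By the theorem of M. Riesz [16], the projections $\Pi_{>\tau}$ are bounded on $L^4$ by one constant $C$. Hölder's inequality then gives $\|(S-S_\ell)\Pi_{>\tau}B\|\le C\epsilon$. Together with Step 2,
$$\limsup_{N\to\infty}\ \sup_\tau\|\Pi_{>\tau}(BF)-S_\ell\,\Pi_{>\tau}B\|\le(1+C)\epsilon .$$
Since $|S_\ell|=1$ and $\epsilon$ is arbitrary, the claim follows.

Steps 2 and 4, inserted into (2.4), prove the theorem. ∎

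In this window the error is a boundary layer. It tends to zero at every lag with $m-\tau\to\infty$. This includes fixed lags and the lags $\tau\approx N$ singled out in [2].

### 4.2 The Worst Network

Let $\mathcal E_N(m)$ be the supremum of $e_m$ over all networks with $N$ neurons and spectral radius at most $\rho$. The ***leaky chain*** with parameter $r\in(0,\rho]$ is the network $A=rI+(1-r)J$, $\mathbf C=\mathbf e_1$, where $J$ is the lower shift matrix. Its delay profile is $NP_r$, and $-P_r''(0)=\kappa_r$.

**Theorem 4.2 (Sharp worst-case error).** *Fix $\rho\in(0,1)$. Let $N\to\infty$ and $m=m(N)$, with $\liminf m/N>1$.*

**(i)** *If $(\gamma N-m)/\sqrt{\kappa_\rho N}\to s\in[-\infty,\infty]$, then*
$$\mathcal E_N(m)\longrightarrow1-e^{-s_+^2/2}.$$

**(ii)** *If $m/N\to\mu\in(\gamma,\infty)$, then*
$$\frac1{2N}\log\mathcal E_N(m)\longrightarrow-I(\mu),\qquad I(\mu)=\max_{1<R<1/\rho}\Big(\mu\log R-\log\frac{R-\rho}{1-\rho R}\Big).$$

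**(iii)** *For fixed $\varepsilon\in(0,1)$, the least $m_0>N$ such that $\mathcal E_N(m)\le\varepsilon$ for all $m\ge m_0$ is*
$$m_0=\gamma N-\sqrt{\gamma(\gamma^2-1)N\log\tfrac1{1-\varepsilon}}+o(\sqrt N).$$

*All three statements remain true if the supremum is restricted to symmetric matrices with distinct eigenvalues.*

*Proof.* (i) For finite $s$, the lower bound is Theorem 4.1 applied to the leaky chain with $r=\rho$. For $s=-\infty$ it is trivial.

For $s=\infty$, fix $a>0$ and define $r_N$ by $N\frac{1+r_N}{1-r_N}=m+a\sqrt N$. For large $N$ we have $r_N\le\rho$, and every limit point $r$ of $(r_N)$ is positive. Theorem 4.1 and $\kappa_r\le\kappa_\rho$ give $\liminf\mathcal E_N(m)\ge1-e^{-a^2/(2\kappa_\rho)}$. Let $a\to\infty$.

For the upper bound we may assume $s<\infty$. Take any sequence of networks. Since $m_\star\le\gamma N$, every subsequence has a further subsequence on which
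$$(m_\star-m)/\sqrt{\kappa_\rho N}\to s'\in[-\infty,s].$$
If $s'=-\infty$, then $e_m\to0$ by Theorem 3.1(ii).

If $s'$ is finite, then $m_\star/N\to\gamma$. Pass to a subsequence on which the maximizers of $g_N$ converge to some $t_\star$ and the eigenvalue distributions converge weakly to some $\nu$. Then $\int P_\lambda(t_\star)\,d\nu(\lambda)=\gamma$. On the disc $|\lambda|\le\rho$, the function $P_\lambda(t_\star)$ attains its maximum $\gamma$ only at $\lambda=\rho e^{it_\star}$. Hence $\nu$ is the point mass there. Theorem 4.1 now applies with $\kappa=\kappa_\rho$ and gives
$$e_m\to1-e^{-(s'_+)^2/2}\le1-e^{-s_+^2/2}.$$

(ii) For $1<R<1/\rho$, the maximum modulus of a factor of $B$ on $|z|=R$ is $(R-|\lambda|)/(1-|\lambda|R)$, which increases with $|\lambda|$. The upper bound therefore follows from Theorem 3.1(i).

For the lower bound, take the leaky chain with $r=\rho$. For $0<y<\log(1/\rho)$, Parseval's identity and the convergence of $L^{2N}$ norms to the supremum norm give
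$$\frac1{2N}\log\sum_kb_k^2e^{2ky}\longrightarrow L(y)=\log\frac{e^y-\rho}{1-\rho e^y}.$$
The derivative $L'(y)=(1-\rho^2)/(1+\rho^2-2\rho\cosh y)$ increases from $\gamma$ to $\infty$. Given $\mu'>\mu$, choose $y$ with $L'(y)=\mu'$.

Apply Chernoff's bound with exponents slightly above and slightly below $y$. It shows that the probability distribution proportional to $b_k^2e^{2ky}$ concentrates on $|k/N-\mu'|<\epsilon$ for every $\epsilon>0$. Consequently,
$$\liminf\frac1{2N}\log\sum_{k>m}b_k^2\ge L(y)-\mu'y=-I(\mu').$$
By Proposition 2.2(ii), $e_m\ge\mathrm{MC}_m/m=m^{-1}\sum_{k>m}b_k^2$. Let $\mu'\downarrow\mu$ and use the continuity of $I$.

(iii) The limit in (i) is continuous and nondecreasing in $s$, and strictly increasing for $s>0$. It equals $\varepsilon$ at $s=\sqrt{2\log(1/(1-\varepsilon))}$. The proof of (i) applies along any subsequence, which gives the claim.

Finally, for fixed $N$ and $m$, the error depends continuously on $p$. The polynomial $(z-r)^N$ is a limit of polynomials with distinct roots in $(0,r]$. Each of these belongs to a diagonal network with the all-ones mask. So the lower bounds persist under the stated restriction. ∎

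## 5 Discussion

The size of a discarded Krylov column does not measure its importance. Memory capacity depends on the columns only after multiplication by $G^{-1/2}$, and Example 3.4 shows how different the two scales can be. Proposition 2.2(iii) gives a valid stopping rule in exact arithmetic: increase $m$ until the last computed value $\delta_m$ is small. Every computed lag is then accurate to within $\delta_m+\sqrt{\delta_m}$.

Our lower bounds apply to OSM and OSM+, and other methods can use fewer columns. In exact arithmetic, $N+1$ columns already determine $p$, and hence the whole curve by Proposition 2.1. We have not analyzed rounding errors. In particular, we do not attribute the irregular curves displayed in [2] to truncation, which Example 3.5 shows to be mild for rotation invariant limiting spectra.

The leaky chain is extremal in the asymptotic sense of Theorem 4.2. We have not identified the exact extremal network at finite $N$.

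## 6 Conclusion

For controllable linear networks with scalar white noise input, the truncation error of the subspace methods is governed by the maximal group delay of the spectrum. Well above it, the computed curve is accurate at all lags. Well below it, the curve ends in values close to one even though its total is correct. For fixed $\rho$ and large $N$, the worst case needs asymptotically $N(1+\rho)/(1-\rho)$ columns, and neither the choice of input mask nor averaging over masks lowers this number.

## Appendix A. Construction of the Test Function

We multiply by an outer function that lowers the peak of the delay profile below $m$. We then correct the result by solving an equation with a small Hankel operator, a device from the scattering approach to orthogonal polynomials [4, 6]. The local profile $(1-x^2)_+^{3/2}$ is a classical explicit example for the fractional Laplacian [5].

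**Lemma A.1.** *Under the assumptions of Theorem 4.1 with $t_\star=0$, for every $\ell'>\ell$ there are $\widetilde F\in\mathcal M$ such that $\|\widetilde F-S_{\ell'}\|\to0$.*

*Proof.* Implicit constants may depend on $\rho$, $\bar g$, $s$ and $\ell'$, and $N$ is large.

*A profile on the line.* Let $\Lambda=\sqrt{-d^2/dx^2}$, which sends a function to the derivative of its harmonic conjugate. The function $\xi(x)=(1-x^2)_+^{3/2}$ has integral $3\pi/8$. It is the real part on $\mathbb R$ of
$$i\big[(\zeta^2-1)^{3/2}-\zeta^3+\tfrac32\zeta\big],$$
which is analytic in the upper half-plane and vanishes at infinity. Differentiating the imaginary part gives
$$\Lambda\xi(x)=\tfrac32-3x^2+3|x|\sqrt{(x^2-1)_+}\ \ge\ \tfrac32-3x^2 .$$

Choose $\kappa_0\in(0,\kappa)$ and $a>s_+\sqrt\kappa$ with $a^2/(2\kappa_0)=\ell'$, and put $r=2\sqrt{a/\kappa_0}$. The function $\frac23ar\,\xi(x/r)$ has integral $2\pi\ell'$, and its image under $\Lambda$ is at least $a-\kappa_0x^2/2$. Convolve it with a sufficiently narrow even mollifier. This gives an even function $\chi_0\in C_c^\infty(\mathbb R)$ and a number $a_0>s_+\sqrt\kappa$ with
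$$\chi_0\ge0,\qquad\int\chi_0\,dx=2\pi\ell',\qquad\Lambda\chi_0(x)\ge a_0-\kappa_0x^2/2 .$$
Both $\Lambda\chi_0$ and its second derivative are $O((1+x^2)^{-1})$.

*An outer function.* For $|t|\le\pi$ put $\chi(t)=N^{1/4}\chi_0(N^{1/4}t)$, and let $\tilde\chi$ be its conjugate function on the circle. Define
$$h(z)=\exp\Big(-\frac12\int\frac{e^{it}+z}{e^{it}-z}\,\chi\,d\sigma\Big).$$
On the circle, $h=e^{-(\chi+i\tilde\chi)/2}$, so $|h|\le1$. The measures $\chi\,d\sigma$ converge to a point mass $\ell'$ at $t=0$. Hence $h\to S_{\ell'}$ locally uniformly in the disc, and therefore weakly in $H^2$. Since $\|h\|\le1=\|S_{\ell'}\|$, the convergence also holds in norm.

*The corrected phase.* The function $u=z^{-(m-1)}Bh/\bar h$ is smooth and unimodular on the circle. Its argument has derivative $-w$, where
$$w=m-1-g_N+\tilde\chi' .$$
By Poisson summation, for $|t|\le\pi$,
$$\tilde\chi'(t)=\sqrt N\sum_{l\in\mathbb Z}(\Lambda\chi_0)\big(N^{1/4}(t+2\pi l)\big)=\sqrt N\,(\Lambda\chi_0)(N^{1/4}t)+O(1).$$
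The same series gives $\tilde\chi'''=O(N)$, and hence $w''=O(N)$.

Fix $\kappa_1\in(\kappa_0,\kappa)$. There is $t_1>0$ such that $g_N(0)-g_N(t)\ge\kappa_1Nt^2/2$ for $|t|\le t_1$. On this interval,
$$w(t)\ge\big(a_0-s\sqrt\kappa-o(1)\big)\sqrt N+\tfrac12(\kappa_1-\kappa_0)Nt^2 .$$
For $t_1\le|t|\le\pi$, the difference $g_N(0)-g_N(t)$ is at least a positive multiple of $N$, and the other terms of $w$ are $O(\sqrt N)$. Thus $w(t)\ge c(\sqrt N+Nt^2)$ on $[-\pi,\pi]$ for some $c>0$.

For $j\ge1$, two integrations by parts give
$$|u_j|\le\int\Big(\frac{|w''|}{(w+j)^3}+\frac{3(w')^2}{(w+j)^4}\Big)d\sigma .$$
We sum over $j$ and use $2\int(w')^2w^{-3}d\sigma=\int w''w^{-2}d\sigma$. This yields
$$\eta:=\sum_{j\ge1}|u_j|\le\int\frac{|w''|}{w^2}\,d\sigma=O(N^{-1/4}).$$

*Exact membership in $\mathcal M$.* The operator $X=\Pi_{>0}\,u\,\Pi_{<0}$ involves only positive Fourier modes of $u$, so $\|X\|\le\eta<1$. Define
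$$\psi=-(I-XX^*)^{-1}\Pi_{>0}u,\qquad\varphi=1+\Pi_{\ge0}(\bar u\psi),\qquad\widetilde F=h\varphi .$$
Then $\psi\in zH^2$ and $\|\widetilde F-h\|\le\|\psi\|\le\eta/(1-\eta^2)\to0$. So $\widetilde F\to S_{\ell'}$ in $H^2$. Since $|u|=1$,
$$\Pi_{>0}(u\varphi)=\Pi_{>0}u+\psi-XX^*\psi=0 .$$
Hence $z^{-(m-1)}B\widetilde F=\bar h\,u\varphi$ has no positive Fourier modes. Therefore $B\widetilde F$ is a polynomial of degree at most $m-1$. It lies in $BH^2$, so it equals $pq$ with $\deg q\le m-1-N$. We conclude that $\widetilde F=p^*q\in\mathcal M$. ∎
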